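\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\exend}{\hfill$\square$}

\title{De Finetti Theorems and Laws of Large Numbers\\ for Reverse Exchangeable Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

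\begin{document}
\maketitle

\begin{abstract}
A sequence is reverse exchangeable if, for each $n\ge2$, the law of its first $n$ terms is preserved when the last term and some earlier term are interchanged and negated. The choice of the earlier terms defines a tree. We characterize the trees for which every such sequence is conditionally independent given its tail, and those for which averages of bounded functions always converge in probability. A sufficient condition of optimal order is given for almost sure convergence. For every tree, the Gaussian sequences are determined, and the stationary sequences are shown to be conditionally independent given their periodic events.
\end{abstract}

\section{Introduction}

\citet[Theorem 3.6]{JP} proved that $|\max(X_1,\dots,X_n)|$ is stochastically nondecreasing in $n$ for any sequence with the following property: for each $n\ge2$ there is an index $k=k(n)<n$ such that
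\begin{equation}\label{RE}
(X_1,\dots,X_k,\dots,X_{n-1},X_n)\eqd(X_1,\dots,-X_n,\dots,X_{n-1},-X_k).
\end{equation}
We call such a sequence \emph{reverse exchangeable} (RE).

Condition \eqref{RE} is an unusual kind of symmetry. It asks for only one reflection in each dimension, and that reflection need not preserve the law of any longer segment. Even in the Gaussian case, \citet[Example 3.10]{JP} write out the correlation pattern only for $k(n)=1$ and $k(n)=n-1$. One may therefore ask what RE sequences look like, and how much of de Finetti's theory they retain. The answers are governed by the tree in which $k(n)$ is the parent of $n$.

Theorem \ref{gauss} lists all Gaussian RE sequences for every tree. Theorem \ref{definetti} shows that \eqref{RE} forces conditional independence given the tail $\sigma$-field exactly when at most one index has finitely many children. For stationary sequences no condition on the tree is needed (Theorem \ref{stat}). In particular, a mixing stationary RE sequence is iid, although there are ergodic ones built from the $3$-adic integers. The stationary Gaussian case is solved in Theorem \ref{statgauss}.

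We then turn to averages of bounded functions. Theorem \ref{lln} gives a necessary and sufficient condition on the tree for the weak law of large numbers: certain densities must exist and an excess $e_n$ must tend to $0$. The strong law holds if in addition $e_n=o(1/\log\log n)$, and $o$ cannot be replaced by $O$. When the parents are chosen independently and uniformly at random, almost every tree forces both conditional independence and the strong law.

The closest earlier work concerns conditionally identically distributed (cid) sequences, to which the cases $k(n)=1$ and $k(n)=n-1$ reduce (Example \ref{trees}). \citet{Kal88} showed that stationary cid sequences are exchangeable, and \citet{BPR} proved the strong law for integrable cid sequences. \citet{FPS} extended the cid notion to parallel sequences. \citet{AP} obtained a de Finetti theorem for arrays indexed by a tree, under invariance with respect to its whole automorphism group. For a general parent map, \eqref{RE} implies neither the cid property nor such invariance, and both laws of large numbers can fail. Examples of each kind of behavior accompany the theorems.

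\section{The Tree of a Reverse Exchangeable Sequence}

\begin{defn}
A \emph{parent map} is a sequence of integers $k=(k(n))_{n\ge2}$ with $1\le k(n)<n$; we call $n$ a \emph{child} of $k(n)$. The sequence $(X_n)_{n\ge1}$ is \emph{$k$-RE} if \eqref{RE} holds with $k=k(n)$ for every $n\ge2$.
\end{defn}

The signs are easily removed. Throughout, put
\[
\epsilon_1=1,\qquad \epsilon_n=-\epsilon_{k(n)},\qquad Y_n=\epsilon_nX_n .
\]
Then $(X_n)$ is $k$-RE if and only if, for each $n\ge2$, interchanging $Y_{k(n)}$ and $Y_n$ preserves the law of $(Y_1,\dots,Y_n)$.

Let $\pi_t(j)$ be the first of $j,k(j),k(k(j)),\dots$ that is at most $t$. The fibers of $\pi_t$ form a partition $\cP_t$ of $\N=\{1,2,\dots\}$ into $t$ sets, with smallest elements $1,\dots,t$. A member of any $\cP_t$ is called a \emph{branch}. In passing from $\cP_{t-1}$ to $\cP_t$, exactly one branch splits:
\[
C_t=A_t\cup B_t,\qquad A_t:=\pi_t^{-1}(t),\quad B_t:=\pi_t^{-1}(k(t)).
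\]
Note that $C_t\cap\{1,\dots,t\}=\{k(t),t\}$. Any two branches are nested or disjoint, and each branch is contained in only finitely many others. Two distinct indices are \emph{separated} at a unique time $t$, meaning that one lies in $A_t$ and the other in $B_t$.

\begin{prop}\label{transfer}
Let $(X_n)$ be $k$-RE, and let $j_1,\dots,j_m$ lie in distinct members of $\cP_t$.

(i) $(Y_{j_1},\dots,Y_{j_m})\eqd(Y_{\pi_t(j_1)},\dots,Y_{\pi_t(j_m)})$.

(ii) If $j_1\in A_t$ and $j_2\in B_t$, then interchanging $Y_{j_1}$ and $Y_{j_2}$ preserves this law.
\end{prop}

\begin{proof}
Suppose that the largest of the indices, say $n$, exceeds $t$. Then $k(n)$ lies in the same member of $\cP_t$ as $n$, so it is not one of the other indices. Hence $Y_n$ may be replaced by $Y_{k(n)}$ without changing the joint law. Repeating this step gives (i). By (i), part (ii) reduces to the case where $j_1=t$, $j_2=k(t)$, and the other indices are less than $t$, which is the hypothesis.
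\end{proof}

\begin{example}\label{blocks}
(Block sequences). Let $\cD$ be a partition of $\N$ into branches and singletons, let $(\zeta_D)_{D\in\cD}$ be exchangeable, and set $Y_j=\zeta_D$ for $j\in D$. Then $(\epsilon_jY_j)$ is $k$-RE. Indeed, if $k(n)$ and $n$ lie in the same member of $\cD$, then $Y_{k(n)}=Y_n$. Otherwise the two members containing them are subsets of $C_n$, so they contain no other index up to $n$, and the two corresponding $\zeta$'s may be interchanged.\exend
\end{example}

\begin{example}\label{trees}
A sequence is \emph{cid} if all its future terms have the same conditional law given the past. By Proposition \ref{transfer}(i), $(Y_1,Y_2,\dots)$ is cid for the \emph{path} $k(n)=n-1$, and $(Y_2,Y_3,\dots)$ is cid for the \emph{star} $k(n)=1$. A quite different tree is the \emph{random recursive tree}, in which the $k(n)$ are independent and $k(n)$ is uniform on $\{1,\dots,n-1\}$. This tree is always understood to be drawn first and then held fixed.\exend
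\end{example}

\section{Reverse Exchangeability for Gaussian Sequences}

By Proposition \ref{transfer}, the covariance of $Y_i$ and $Y_j$ depends only on the time at which $i$ and $j$ are separated. If these covariances are nonnegative and increase as the branches shrink, the covariance matrix is ultrametric, and its expansion along the tree is classical \citep{DMS}. No such monotonicity need hold here. The general solution uses one normal variable for each split, which enters the two halves with unrelated coefficients.

\begin{thm}\label{gauss}
Let $Z_1,Z_2,\dots,W_1,W_2,\dots$ be iid standard normal. A Gaussian sequence is $k$-RE if and only if it has the law of
\begin{equation}\label{expansion}
X_j=\epsilon_j\Big(\mu+a(\N)Z_1+\sum_{t:\,j\in A_t}a(A_t)Z_t+\sum_{t:\,j\in B_t}a(B_t)Z_t+b_jW_j\Big),\quad j\ge1,
\end{equation}
for some real numbers $\mu$, $\sigma$, $b_j$, and $a(C)$, with $C$ ranging over the branches, such that
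\begin{equation}\label{budget}
\sum_{C\ni j}a(C)^2+b_j^2=\sigma^2\quad\text{for all } j .
\end{equation}
One may take $b_j=0$ whenever $\{j\}$ is a branch.
\end{thm}

\begin{proof}
Under \eqref{expansion} and \eqref{budget} the $Y_j$ have a common mean and variance. If $i$ and $j$ are separated at time $t$, then
\begin{equation}\label{cov}
\Cov(Y_i,Y_j)=\sum_{C\supseteq C_t}a(C)^2+a(A_t)a(B_t).
\end{equation}
An index $j<n$ other than $k(n)$ lies outside $C_n$, so it is separated from $n$ and from $k(n)$ at the same time. Thus the sequence is $k$-RE.

Conversely, let $(X_j)$ be Gaussian and $k$-RE. The $Y_j$ have a common mean $\mu$ and variance $\sigma^2$; put $y_j=Y_j-\mu$. For a branch $C$, let $\cV_C$ be the closed span in $L^2$ of $\{y_i-y_j: i,j\in C\}$, and let $P_C$ be the orthogonal projection onto $\cV_C$. Proposition \ref{transfer}(i) gives
\begin{equation}\label{perp}
y_l\perp\cV_C\quad\text{for } l\notin C.
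\end{equation}
In particular, disjoint branches have orthogonal spaces. Since $\cV_{C_t}$ is spanned by $\cV_{A_t}$, $\cV_{B_t}$, and $y_t-y_{k(t)}$, there is an orthogonal decomposition
\[
\cV_{C_t}=\cV_{A_t}\oplus\cV_{B_t}\oplus\cG_t,\qquad \dim\cG_t\le1 .
\]

The vector $z_C:=y_j-P_Cy_j$ is the same for all $j\in C$. If $j\in A_t$, then $P_{B_t}y_j=0$ by \eqref{perp}, so
\[
z_{A_t}-z_{C_t}=P_{C_t}y_j-P_{A_t}y_j\in\cG_t .
\]
Likewise $z_{B_t}-z_{C_t}\in\cG_t$. As $C$ runs down the branches containing $j$, the vector $P_Cy_j$ converges to an element $w_j$ of $\cV^j:=\bigcap_{C\ni j}\cV_C$. Telescoping gives
\begin{equation}\label{telescope}
y_j=z_\N+\sum_{t:\,j\in A_t}(z_{A_t}-z_{C_t})+\sum_{t:\,j\in B_t}(z_{B_t}-z_{C_t})+w_j .
\end{equation}

Let $\cG_1$ be the span of $z_\N$. For every $t\ge1$, the space $\cG_t$ is orthogonal to $\cV_C$ for all $C\in\cP_t$. It is therefore orthogonal to each $\cG_u$ with $u>t$ and to each $\cV^j$. Also $\cV^i\perp\cV^j$ for $i\ne j$. Choose unit vectors $Z_t$ spanning $\cG_t$ and $W_j$ proportional to $w_j$. Where $\cG_t$ or $w_j$ is zero, use instead an additional independent standard normal variable with coefficient $0$. These variables are jointly Gaussian and orthonormal, hence iid, and \eqref{telescope} becomes \eqref{expansion}. Taking variances gives \eqref{budget}. Finally, $\cV^j=\{0\}$ if $\{j\}$ is a branch.
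\end{proof}

\begin{example}
(Example \ref{trees} continued). \citet[Example 3.10]{JP} parametrize the correlation matrix by $\rho_j=\mathrm{Corr}(X_1,X_{j+1})$ for the star and by $\rho_j=\mathrm{Corr}(X_j,X_{j+1})$ for the path. Theorem \ref{gauss} tells which parameter values occur. In both trees each split detaches a singleton from the unique infinite member of the partition. Take $\sigma=1$ and all $b_j=0$, and put $s_j=\sum_{C\supseteq C_{j+1}}a(C)^2$. By \eqref{cov}, the admissible sequences are exactly
\[
\rho_j=-s_j\pm\sqrt{(1-s_j)(s_{j+1}-s_j)},\qquad 0\le s_1\le s_2\le\dots\le1,
\]
with the sign chosen freely for each $j$.\exend
\end{example}

\section{Reverse Exchangeability and Conditional Independence}

Let $\cT=\bigcap_m\sigma(X_j:j\ge m)$ be the tail $\sigma$-field. One form of de Finetti's theorem states that the terms of an exchangeable sequence are conditionally independent given $\cT$. A standard proof moves one coordinate to infinity \citep[see][Chapter 1]{Kal05}. We use the same device, although under \eqref{RE} an index can be exchanged with a later one only if the latter is its child.

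\begin{thm}\label{definetti}
For a parent map $k$, the following are equivalent:

(i) the terms of every $k$-RE sequence are conditionally independent given $\cT$;

(ii) at most one index has finitely many children.
\end{thm}

\begin{proof}
Assume (ii). Let $a$ have infinitely many children $n_1<n_2<\cdots$, and let $f$ be bounded and Borel. The sequence $f(Y_{n_i})$ has a weak limit point $h$ in $L^2$. It belongs to $L^2(\sigma(X_j:j\ge m))$ for every $m$, so it may be taken $\cT$-measurable. If $G$ is a bounded function of finitely many $Y_j$ with $j\ne a$, then
\[
\E[f(Y_a)G]=\E[f(Y_{n_i})G]\quad\text{for all large } i,
\]
because $k(n_i)=a$. Hence $\E[f(Y_a)\mid Y_j,\,j\ne a]=h$. Since $\cT\subseteq\sigma(Y_j:j\ne a)$, this says that $Y_a$ is conditionally independent of all the other terms given $\cT$. We can now factor $\E[\prod_{j\le n}f_j(Y_j)\mid\cT]$ one index at a time, leaving the exceptional index, if any, until last. This proves (i).

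Suppose instead that $a\ne b$ both have finitely many children. Then $\{a\},\{b\}\in\cP_t$ for some $t$. In Example \ref{blocks} take $\cD=\cP_t$ and $\zeta_D=Z+Z_D$, where $Z$ and the $Z_D$ are iid standard normal. Then $\cT$ is generated by the $\zeta_D$ with $D$ infinite. If there are $m$ of these, then $\Cov(Y_a,Y_b\mid\cT)=\mathrm{Var}(Z\mid\cT)=1/(m+1)>0$, so (i) fails.
\end{proof}

\begin{example}\label{rrt}
(Example \ref{trees} continued). Condition (ii) fails for the path and the star. In the random recursive tree the events $\{k(n)=a\}$, $n>a$, are independent and have probabilities $1/(n-1)$, so almost surely every index has infinitely many children. Thus, for almost every $k$, all $k$-RE sequences are conditionally independent given $\cT$.\exend
\end{example}

\section{Results for Stationary Sequences}

Extend a stationary sequence to a two-sided stationary sequence $(X_j)_{j\in\Z}$. Let $\cI_m$ be the $\sigma$-field of events invariant under the $m$th power of the shift, and let $\cK$ be the $\sigma$-field generated by all these \emph{periodic events}. By the mean ergodic theorem, $\cK$ is contained, up to null sets, in both $\sigma(X_j:j>0)$ and $\sigma(X_j:j<0)$. For bounded $f$, the process $\E[f(X_j)\mid\cK]$ is the limit in $L^2$, uniformly in $j$, of the periodic processes $\E[f(X_j)\mid\cI_{m!}]$.

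\begin{thm}\label{stat}
The terms of a stationary RE sequence, with any parent map, are conditionally independent given $\cK$. If every power of the shift is ergodic, in particular if the sequence is mixing, then they are iid and symmetric about $0$.
\end{thm}

Theorem \ref{stat} rests on an arithmetic fact in the spirit of the periodicity theorem of \citet{FW}. By a \emph{chain} we mean a finite or infinite sequence of integers $1=p_0<p_1<\cdots$ in which each term divides the next. Given a chain, let $v(d)$ be the largest $i$ such that $p_i$ divides $d\ge1$.

\begin{prop}\label{arith}
Let $s\in\{1,-1\}$ and $r:\N\to\mathbb{R}$. Suppose that for every $N\ge1$ there is $p\in\{1,\dots,N\}$ such that
\begin{equation}\label{period}
r(d)=s\,r(|d-p|)\quad\text{for } 1\le d\le N,\ d\ne p .
\end{equation}
Then there is a chain $(p_i)$ such that
\begin{equation}\label{adic}
r(d)=s^{\,d/p_i-1}\,r(p_i)\quad\text{whenever } v(d)=i .
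\end{equation}
If $s=-1$, every ratio $p_{i+1}/p_i$ is odd, except possibly $p_1/p_0$ when $r(1)=0$.
\end{prop}

\begin{proof}
Call $p$ an \emph{$s$-period} of a function $g$ on $\Z$ if $g(\cdot+p)=sg$. Let $r_p$ be the function on $\Z$ that has $s$-period $p$ and agrees with $r$ on $[1,p]$. Then \eqref{period} says precisely that $r_p$ is even and agrees with $r$ on $[1,N]$.

Let $p$ and $q$ be the least solutions of \eqref{period} for $N$ and for $N+1$, respectively. Then $q\ge p$, and $p$ is the least positive $s$-period of $r_p$. If $r(N+1)=r_p(N+1)$, then $q=p$. Suppose that $r(N+1)\ne r_p(N+1)$, so that $q>p$. For $1\le d\le p$ we have $1\le q-d\le N$, whence
\[
r_p(d)=r(d)=s\,r(q-d)=s\,r_p(d-q).
\]
Both ends have $s$-period $p$, so they agree for all $d\in\Z$. Thus $q$ is an $s$-period of $r_p$. If $q\le N$, we would obtain
\[
r(N+1)=s\,r(N+1-q)=s\,r_p(N+1-q)=r_p(N+1),
\]
contrary to assumption. Hence $q=N+1$.

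Next we show that $p$ divides $q$. If $r_p\equiv0$, then $p=1$. If $s=1$, the $s$-periods of $r_p$ form the group $p\Z$. If $s=-1$ and $r_p\not\equiv0$, the set of $s$-periods is closed under negation and under adding multiples of $2p$, and it misses $[0,p-1]$. In this case $q$ is an odd multiple of $p$.

It follows that, as $N$ increases, the distinct least solutions form a chain $(p_i)$ with the stated parity. The functions $r_{p_i}$ and $r_{p_{i+1}}$ both have $s$-period $p_{i+1}$, and both agree with $r$ on $[1,p_{i+1}-1]$. They therefore coincide off the multiples of $p_{i+1}$. Now $r(d)=r_{p_l}(d)$ if $l$ is large or $p_l$ is the last term of the chain. Descending from $l$ to $i=v(d)$ gives $r(d)=r_{p_i}(d)$, which is \eqref{adic}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stat}]
Let $f$ be bounded and Borel with $f(-x)=sf(x)$, where $s=\pm1$, and put $r(d)=\E[f(X_0)f(X_d)]$. By \eqref{RE}, $(X_j,X_n)\eqd(X_j,-X_{k(n)})$ for $1\le j<n$, $j\ne k(n)$. This gives \eqref{period} with $N=n-1$ and $p=n-k(n)$.

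Fix $d\ge1$. By \eqref{adic}, if $m$ is large then $r(d+l\,m!)=r(d)$ for all $l\ge0$. Averaging over $l$ and applying the mean ergodic theorem, and then letting $m\to\infty$, we obtain
\[
r(d)=\E\big[f(X_0)\,\E[f(X_d)\mid\cI_{m!}]\big]=\E\big[f(X_0)\,\E[f(X_d)\mid\cK]\big].
\]
Consequently the variables $f(X_j)-\E[f(X_j)\mid\cK]$ are mutually orthogonal, and so they tend to $0$ weakly in $L^2$. Splitting a function into its even and odd parts yields the following fact:
\begin{equation}\label{limitpoints}
\text{for bounded $f$, every weak limit point of $f(X_j)$, $j\to\infty$, is $\cK$-measurable.}
\end{equation}

\emph{Case 1: $n-k(n)$ is unbounded.} By \eqref{RE} and stationarity, there are arbitrarily large $p$ with
\[
(X_0,X_1,\dots,X_{p-1})\eqd(-X_p,X_1,\dots,X_{p-1}).
\]
Let $h$ be a weak limit point of $f(-X_p)$ along these $p$. Then $\E[f(X_0)G]=\E[hG]$ for every bounded function $G$ of finitely many $X_j$ with $j>0$. By \eqref{limitpoints}, $\E[f(X_0)\mid X_j,\,j>0]=h$ is $\cK$-measurable.

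\emph{Case 2: $n-k(n)$ equals some $p$ infinitely often.} Now
\[
(X_0,X_{-1},X_{-2},\dots)\eqd(-X_p,X_{-1},X_{-2},\dots).
\]
Shifting and iterating, we see that the joint law of $X_{2lp}$ and $(X_j)_{j<0}$ is the same for all $l\ge0$. As in Case 1, \eqref{limitpoints} shows that $\E[f(X_0)\mid X_j,\,j<0]$ is $\cK$-measurable.

By stationarity, either each term is conditionally independent of all later terms given $\cK$, or each is conditionally independent of all earlier terms. Either statement implies the first assertion. If all powers of the shift are ergodic, then $\cK$ is trivial and the terms are iid. They are symmetric because $X_1\eqd-X_2$.
\end{proof}

Proposition \ref{arith} also settles the stationary Gaussian case. For a chain $(m_i)$, put $\phi_0\equiv1$ and
\[
\phi_i(d)=\frac{m_i1_{m_i\Z}(d)-m_{i-1}1_{m_{i-1}\Z}(d)}{m_i-m_{i-1}},\qquad i\ge1 .
\]
This is a correlation function. Its spectral measure is uniform on those $m_i$th roots of unity that are not $m_{i-1}$th roots of unity.

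\begin{thm}\label{statgauss}
Let $(X_j)$ be a stationary Gaussian sequence with variance $1$ and correlation function $r$. It is RE for some parent map if and only if its mean is $0$ and there are an integer $q\ge1$, a chain $(m_i)$ of odd integers, and weights $\alpha_i\ge0$ with $\sum_i\alpha_i\le1$, such that $r$ vanishes off the multiples of $q$ and
\begin{equation}\label{spectral}
r(qd)=(-1)^d\sum_i\alpha_i\phi_i(d),\qquad d\ge1 .
\end{equation}
\end{thm}

\begin{proof}
Comparing means and covariances in \eqref{RE}, we see that the sequence is RE if and only if it has mean $0$ and $r$ satisfies the hypothesis of Proposition \ref{arith} with $s=-1$.

Suppose that $r$ has the stated form. The sum in \eqref{spectral} depends only on $v(d)$, computed for the chain $(m_i)$. For $N<q$, \eqref{period} holds with $p=1$. For $N\ge q$, take the largest $p=qm_i$ with $p\le N$. If $1\le d\le N/q$ and $d\ne m_i$, then $v(d)=v(|d-m_i|)$. Since $m_i$ is odd, \eqref{period} holds again.

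Conversely, apply Proposition \ref{arith}. If $r(1)\ne0$ or the chain has one term, put $q=1$ and $m_i=p_i$. Otherwise put $q=p_1$ and $m_i=p_{i+1}/p_1$. The $m_i$ are odd and $r$ vanishes off $q\Z$. Moreover, $\gamma(d):=(-1)^dr(qd)$, which is the correlation function of $((-1)^jX_{qj})$, depends for $d\ne0$ only on the largest $m_i$ dividing $d$. Set
\[
\gamma_i(d)=\lim_{L\to\infty}\frac1L\sum_{l=1}^L\gamma(d+lm_i).
\]
Then $\gamma_i=\gamma$ off $m_i\Z$, and $\gamma_i=\gamma_i(0)$ on $m_i\Z$. By the mean ergodic theorem, the numbers $\gamma_i(0)$ are the squared norms of the projections of $X_0$ on an increasing sequence of subspaces. Hence $\alpha_0:=\gamma_0(0)$ and $\alpha_i:=\gamma_i(0)-\gamma_{i-1}(0)$ are nonnegative with sum at most $1$.

The function $\gamma_i-\gamma_{i-1}$ vanishes off $m_{i-1}\Z$, equals $\alpha_i$ on $m_i\Z$, is constant on $m_{i-1}\Z\setminus m_i\Z$, and has average $0$ over $m_{i-1}\Z$. It therefore equals $\alpha_i\phi_i$. Finally, for $d\ge1$ we have $\gamma(d)=\gamma_i(d)$ if $i$ is large or $m_i$ is the last term of the chain. This gives \eqref{spectral}.
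\end{proof}

\begin{example}
Let $U$ be uniform on the $3$-adic integers $\Z_3$, let $\eta$ be an independent fair sign, and set
\[
X_j=(-1)^j\,\eta\,|j+U|_3 .
\]
This sequence is stationary and ergodic, since it is generated by a rotation of $(\Z/2\Z)\times\Z_3$ with dense orbits.

Let $k(n)=n-3^i$ for $3^i<n\le3^{i+1}$, so that $Y_j=-\eta|j+U|_3$. If $j<n$ and $j\ne k(n)$, then $n-j$ and $k(n)-j$ are nonzero, congruent modulo $3^i$, and less than $3^{i+1}$ in absolute value. Thus interchanging $k(n)$ and $n$ is a $3$-adic isometry of $\{1,\dots,n\}$. A finite intersection of $3$-adic balls is either empty or the smallest of the balls, and the radii and the distances between the centers decide which. Hence the isometry preserves the law of $(Y_1,\dots,Y_n)$, and the sequence is $k$-RE.

Here each $X_j$ is $\cK$-measurable, yet the sample paths take infinitely many values and are not periodic.\exend
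\end{example}

\section{Laws of Large Numbers}

For a branch $C$, let
\[
\lambda_n^\pm(C)=\frac1n\,\#\{j\le n: j\in C,\ \epsilon_j=\pm1\},\qquad \lambda_n=\lambda_n^++\lambda_n^- .
\]

\begin{defn}
The parent map $k$ \emph{has densities} if the limits $\lambda^\pm(C)=\lim_n\lambda_n^\pm(C)$ exist for every branch $C$. In that case put $\lambda=\lambda^++\lambda^-$, and define the \emph{excess}
\[
e_n=\sup_C\big(\lambda_n(C)-\lambda(C)\big)\ge0,
\]
where $C$ ranges over the branches. We say that $k$ satisfies the \emph{weak (strong) law} if $n^{-1}\sum_{j\le n}f(X_j)$ converges in probability (almost surely) for every $k$-RE sequence and every bounded Borel function $f$. The limit may be random.
\end{defn}

The excess is deliberately one-sided. For the path $e_n=1/n$, whereas $\sup_C|\lambda_n(C)-\lambda(C)|=1$ for all $n$.

\begin{thm}\label{lln}
(i) A parent map satisfies the weak law if and only if it has densities and $e_n\to0$.

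(ii) It satisfies the strong law if it has densities and $e_n=o(1/\log\log n)$.

(iii) There is a parent map with densities and $e_n=O(1/\log\log n)$ that does not satisfy the strong law.
\end{thm}

The iterated logarithm threshold is familiar from weighted averages of independent coin tosses \citep{Tsu}, and the example for (iii) is of that type. The point of (ii) is that the dependence permitted by \eqref{RE} does not move the threshold. We do not claim that the condition in (ii) is necessary for each individual tree.

The positive assertions follow from Proposition \ref{main}, for which we need some preparation. Assume that $k$ has densities and that $(X_n)$ is $k$-RE.

A \emph{ray} is a decreasing sequence $\xi=(\xi_t)_{t\ge1}$ with $\xi_t\in\cP_t$. The rays form a compact metrizable space. We identify an index $j$ with the ray of branches containing it, and a branch with the clopen set of rays passing through it. Functions that are constant on the members of some $\cP_t$ are dense among the continuous functions. Thus the $\lambda_n^\pm$ are measures on the rays that converge weakly to measures $\lambda^\pm$.

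For finitely many distinct rays $\xi^1,\dots,\xi^m$, Proposition \ref{transfer}(i) shows that the law of
\[
(Y_{\min\xi^1_t},\dots,Y_{\min\xi^m_t})
\]
is the same for all $t$ at which the $\xi^i_t$ are distinct. These laws are consistent. By Kolmogorov's extension theorem we may therefore assume that $(Y_j)$ is part of a process $(Y_\xi)$ indexed by all rays. Both parts of Proposition \ref{transfer} then hold for rays in place of indices.

Rename the two halves of $C_t$ as $H_t$ and $L_t$, so that $\lambda(H_t)\ge\lambda(L_t)$. For a branch $C$, let $\ell(C)$ be the ray through $C$ that enters the half $L_t$ at each subsequent split. Then $\lambda\{\ell(C)\}=0$: along this ray either the mass is at least halved infinitely often, or the branches end in a singleton, which has density $0$. A ray that lies in only finitely many $H_t$ is one of the countably many $\ell(C)$. Hence $\lambda$-almost every ray lies in infinitely many $H_t$.

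Let $\cF_t=\sigma(Y_{\ell(C)}:C\in\cP_t)$. Since $\ell(L_t)=\ell(C_t)$, we obtain $\cF_t$ from $\cF_{t-1}$ by adjoining $Y_{\ell(H_t)}$. Fix a Borel function $f$ with $|f|\le1$ and write $F_\xi=f(Y_\xi)$. By Proposition \ref{transfer}(i),
\[
M_t:=\E[F_{\ell(H_t)}\mid\cF_{t-1}]=\E[F_\xi\mid\cF_{t-1}]\quad\text{for every }\xi\in H_t .
\]
By martingale convergence and Fubini's theorem, almost surely the limit
\begin{equation}\label{raylimit}
M(\xi)=\lim_{t\to\infty,\ H_t\ni\xi}M_t
\end{equation}
exists for $\lambda$-almost every $\xi$.

\begin{prop}\label{main}
Suppose that $k$ has densities and that $\delta_n:=e_n+1/n\to0$. Let $(\nu_n,\nu)$ be either $(\lambda_n^+,\lambda^+)$ or $(\lambda_n^-,\lambda^-)$. Then
\[
\int F\,d\nu_n=\int M\,d\nu+R_n+R_n',
\]
where $R_n'\to0$ almost surely and, whenever $\delta_n\le1$,
\begin{equation}\label{tail}
\Pr[\,|R_n|>4x\,]\le8\exp\big(-x^2/(32\delta_n)\big),\qquad x>0 .
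\end{equation}
\end{prop}

\begin{proof}
Let $\delta_n\le1$. Among the branches $D$ with $\lambda(D)<\delta_n$, let $\cD_n$ consist of the maximal ones that meet $\{1,\dots,n\}$. They are disjoint. Each $D\in\cD_n$ is a half of some $C_t$, $t=t(D)$, with $\lambda(C_t)\ge\delta_n$. The weights $w_D=\nu_n(D)$ satisfy
\begin{equation}\label{weights}
w_D\le\lambda(D)+e_n\le2\delta_n,\qquad \sum_Dw_D\le1 .
\end{equation}
If $j\le n$ lies in no member of $\cD_n$, then its ray has mass $\lambda\{j\}\ge\delta_n\ge1/n$. Such indices have total $\nu_n$-mass at most $\sum_j\min(\lambda\{j\},1/n)$, which tends to $0$ by dominated convergence. Put
\[
R_n=\sum_{D\in\cD_n}\Big(\int_DF\,d\nu_n-w_DM_{t(D)}\Big).
\]
It remains to prove \eqref{tail} and to show that
\begin{equation}\label{predict}
\sum_{D\in\cD_n}w_DM_{t(D)}\to\int M\,d\nu\quad\text{almost surely.}
\end{equation}

\emph{Proof of \eqref{tail}.} Write $R_n=S_1+S_2+S_3$, where
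\begin{align*}
S_1&=\sum_D\int_D(F-F_{\ell(D)})\,d\nu_n,\\
S_2&=\sum_{t:\,L_t\in\cD_n}w_{L_t}\,(F_{\ell(L_t)}-F_{\ell(H_t)}),\\
S_3&=\sum_Dw_D\,(F_{\ell(H_{t(D)})}-M_{t(D)}).
\end{align*}
By the inequality of \citet{Azuma}, a sum $S$ of martingale differences bounded in absolute value by constants $c_i$ satisfies $\E e^{\theta S}\le\exp(\theta^2\sum_ic_i^2/2)$ for all real $\theta$. In each application below, \eqref{weights} gives $\sum_ic_i^2\le16\delta_n$, and hence
\begin{equation}\label{mgf}
\E e^{\theta S}\le e^{8\theta^2\delta_n}.
\end{equation}

The sum $S_1$ is a convex combination of sums $\sum_Dw_D(F_{j_D}-F_{\ell(D)})$ with $j_D\in D$. In such a sum, drop the terms with $j_D=\ell(D)$, and order the others by the time at which $j_D$ and $\ell(D)$ are separated. Consider the pair separated at time $t$. Because the sets $D$ are disjoint, its two rays and all rays of the earlier pairs lie in distinct members of $\cP_t$. By Proposition \ref{transfer}(ii), its term is conditionally symmetric given the earlier terms. So each such sum satisfies \eqref{mgf}, and by convexity so does $S_1$.

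In $S_2$, order the pairs $\{\ell(L_t),\ell(H_t)\}$ by $t$. The ray $\ell(H_t)$ occurs in no earlier pair. The ray $\ell(L_t)$ differs from the other rays $\ell(L_u)$ in the sum, by disjointness, and equals $\ell(H_u)$ for at most one $u$. Thus each pair meets at most one earlier pair, and we can color the pairs successively with two colors so that pairs of the same color are disjoint. All rays used up to time $t$ have the form $\ell(C)$ with $C\in\cP_t$. Proposition \ref{transfer}(ii) therefore applies within each color, and $S_2$ is the sum of two variables satisfying \eqref{mgf}.

In $S_3$, at most two sets $D$ share a value of $t(D)$. After these terms are merged, $S_3$ is a sum of $(\cF_t)$-martingale differences with weights at most $4\delta_n$, so it satisfies \eqref{mgf} too.

Each of these four variables exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(32\delta_n))$. This proves \eqref{tail}.

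\emph{Proof of \eqref{predict}.} Fix an outcome for which all $|M_t|\le1$ and \eqref{raylimit} exists $\lambda$-almost everywhere, and let $\eta>0$. Choose $u$ and a function $g$, constant on the members of $\cP_u$, with $|g|\le1$ and
\[
\int|M-g|\,d\lambda<\eta^2 .
\]
For $t>u$, the function $g$ takes a single value $g_t$ on $C_t$. Call such a $t$ \emph{bad} if $|M_t-g_t|>2\eta$. Almost every ray that lies in $H_t$ for infinitely many bad $t$ satisfies $|M-g|\ge2\eta$, so these rays have mass at most $\eta/2$. Hence there is $u'>u$ with
\[
\lambda\Big(\bigcup_{t\ge u',\ t\text{ bad}}H_t\Big)<\eta .
\]

Consider the sets $D\in\cD_n$ for which $t(D)\ge u'$ is bad. The maximal ones among the corresponding branches $C_{t(D)}$ are disjoint and cover these sets. Each of them satisfies
\[
\lambda_n(C_t)\le\lambda(C_t)+e_n\le2\lambda(C_t)\le4\lambda(H_t).
\]
So these sets $D$ have total weight at most $4\eta$. The sets with $t(D)<u'$ have total weight at most $4u'\delta_n\to0$. On each remaining $D$ we have $|M_{t(D)}-g|\le2\eta$. Therefore
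\[
\limsup_n\Big|\sum_{D\in\cD_n}w_DM_{t(D)}-\int g\,d\nu_n\Big|\le10\eta .
\]
Finally, $\int g\,d\nu_n\to\int g\,d\nu$, which is within $\eta^2$ of $\int M\,d\nu$ because $\nu\le\lambda$. Letting $\eta\to0$ gives \eqref{predict}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lln}]
We may assume that $|f|\le1$. Since
\begin{equation}\label{average}
\frac1n\sum_{j\le n}f(X_j)=\int f(Y_\xi)\,\lambda_n^+(d\xi)+\int f(-Y_\xi)\,\lambda_n^-(d\xi),
\end{equation}
Proposition \ref{main} gives the sufficiency in (i).

For (ii), fix $\beta>1$ and put $n_i=\lfloor\beta^i\rfloor$. Then $\delta_{n_i}=o(1/\log i)$, so the bounds \eqref{tail} are summable along $(n_i)$ for every $x>0$. Hence \eqref{average} converges almost surely along $(n_i)$, to a limit that does not depend on $\beta$. For $n_i\le n<n_{i+1}$, the averages at $n$ and $n_i$ differ by at most $2(1-n_i/n_{i+1})$. Letting $\beta\downarrow1$ along a sequence proves (ii).

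For the necessity in (i), assume the weak law. We use the block sequences of Example \ref{blocks}, with the $\zeta_D$ iid and uniform on $\{0,1\}$. First take $\cD=\cP_t$, and let $f$ be the indicator of $\{1\}$ or of $\{-1\}$. The average is then $\sum_{D\in\cP_t}\zeta_D\lambda_n^\pm(D)$. For $C\in\cP_t$, it equals $\lambda_n^\pm(C)$ on the event that $\zeta_C$ alone is nonzero. This event has positive probability, so $k$ has densities.

Suppose that $e_n\not\to0$. Then there are $\eta>0$, integers $n_i\to\infty$, and branches $D_i$ with
\[
\lambda_{n_i}(D_i)-\lambda(D_i)\ge\eta .
\]
No branch can occur infinitely often among the $D_i$. Recall that branches are nested or disjoint, and that each is contained in only finitely many others. By Ramsey's theorem we may thus assume that the $D_i$ are decreasing or pairwise disjoint.

If they are decreasing, then for every $l$,
\[
\eta\le\lim_{i\to\infty}\big(\lambda_{n_i}(D_l)-\lambda(D_i)\big)=\lambda(D_l)-\inf_i\lambda(D_i),
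\]
which is false for large $l$. If they are disjoint, let $\cD$ consist of the $D_i$ and the remaining singletons. By assumption $Q_n:=n^{-1}\sum_{j\le n}|X_j|$ converges in probability, hence in $L^2$, to some $Q$. We have
\[
\Cov(Q_{n_i},\zeta_{D_i})=\lambda_{n_i}(D_i)/4\ge\eta/4,
\]
while $\Cov(Q,\zeta_{D_i})\to0$ by Bessel's inequality. This contradiction completes the proof of (i). Part (iii) is Example \ref{sharp} below.
\end{proof}

Since each $X_j$ has the law of $X_1$ or $-X_1$, truncation extends the weak law to convergence in $L^1$ whenever $f(X_1)$ and $f(-X_1)$ are integrable. If moreover $\lambda^+=\lambda^-$ and $f$ is odd, then the limit is $0$, by \eqref{average} and Proposition \ref{main}.

\begin{example}\label{sharp}
(Example \ref{blocks} continued). For $m\ge2$, divide $(2^m,2^{m+1}]$ into $l_m=\lceil\frac12\log_2m\rceil$ blocks of consecutive integers whose lengths differ by at most $1$. Let $\{2\},\{3\},\{4\}$ be blocks as well. Make the first element of each block a child of $1$ and the parent of the rest of its block. Each block is then a branch. The branches containing $1$ are cofinite, with $\lambda^+=1$ and $\lambda^-=0$, and every other branch lies within one block. So $k$ has densities, and
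\[
e_n\le\frac1n\max_{m\ge2,\ 2^m<n}\lceil2^m/l_m\rceil=O(1/\log\log n).
\]

Give the blocks and the index $1$ independent values, uniform on $\{0,1\}$. The probability that all blocks in $(2^{m-1},2^{m+1}]$ receive the value $1$ is at least $2^{-2l_m}\ge1/(4m)$. The same holds for the value $0$. For even $m\ge4$ these intervals are disjoint, so by the Borel--Cantelli lemma both events occur infinitely often. Hence $n^{-1}\sum_{j\le n}|X_j|$ almost surely has upper limit at least $3/4$ and lower limit at most $1/4$, although it converges in probability.\exend
\end{example}

\begin{example}
For the binary tree $k(n)=\lfloor n/2\rfloor$, the branch $A_2$ consists of the integers whose binary expansion begins with $10$. This set has no density, so the weak law fails.\exend
\end{example}

\begin{example}
(Example \ref{rrt} continued). Let $k$ be the random recursive tree, and let $C$ be $A_t$ or $B_t$. For $n\ge t$, the index $n+1$ belongs to $C$ if and only if $k(n+1)$ does. As in P\'olya's urn, $(\lambda_n(C))_{n\ge t}$ is a martingale, and $|\lambda_{n+1}(C)-\lambda_n(C)|\le1/(n+1)$. It converges to some $\lambda(C)$, and Azuma's inequality gives
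\[
\Pr[\,\lambda_n(C)-\lambda(C)>x\,]\le e^{-nx^2/2},\qquad n\ge t .
\]
Fewer than $2n$ branches have appeared by time $n$, and each later branch has $\lambda_n(C)\le1/n$. Taking $x=3\sqrt{(\log n)/n}$ shows that $e_n=O(\sqrt{(\log n)/n})$ almost surely.

Next let $\Delta_n=\sum_{j\le n,\,j\in C}\epsilon_j$. For $n\ge t$, the conditional mean of $\Delta_{n+1}$ given $k(2),\dots,k(n)$ is $(1-1/n)\Delta_n$. So $(n-1)\Delta_n$ is a martingale whose $n$th increment is at most $2n$ in absolute value, and Azuma's inequality gives $\Delta_n=o(n)$ almost surely. Thus $k$ has densities, with $\lambda^+=\lambda^-$.

Consequently, for almost every $k$, every $k$-RE sequence is conditionally independent given its tail and obeys the strong law for bounded functions. Its sample mean tends to $0$ in $L^1$ if $X_1$ is integrable, and almost surely if $X_1$ is bounded.\exend
\end{example}

\end{document}
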